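# On the number of pieces of a maximum function with weak sharp minima on a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many functions $f_i$ are needed if their maximum is to be constant on a given polytope $S$ and to have a weak sharp local minimizer of order $m$ at every point of $S$. For $m=1$ we find the exact number for polynomial, analytic and smooth pieces. For polynomials it is determined by cover-free labellings of the facets. Over simple $d$-polytopes in $\mathbb R^d$, with $d\ge4$ fixed, the largest number of polynomials needed grows logarithmically with the number of facets. For $d=3$, the statement that five polynomials suffice is equivalent to the Four Colour Theorem. For every $m>1$ the dependence on the number of facets disappears: the worst case over simple $d$-polytopes in $\mathbb R^d$ is $d+d^2/m$, up to absolute constant factors. We then apply these results to error bounds for polynomial descriptions of polytopes.

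**Keywords and phrases:** weak sharp minimizer, maximum function, polytope, polynomial inequalities, error bound, cover-free family.

**2020 Mathematics Subject Classification:** 49J52; 14P10; 52B11; 05C15.

## 1 Introduction

A function has a weak sharp minimum on a set if it is constant there and increases at a prescribed rate with the distance from the set. We use the local form of this notion from [16].

**Definition 1.** Let $f:\mathbb R^n\to\mathbb R$ be constant on a closed set $S$, and let $m\ge1$. A point $\bar x\in S$ is a *weak sharp local minimizer of order* $m$ for $f$ if, for some $\beta>0$,
$$f(x)-f(\bar x)\ge\beta\operatorname{dist}^m(x,S)\quad\text{for all $x$ near }\bar x.$$

Minima of order one were investigated by Burke and Ferris [7]. Studniarski [15] characterized them for the functions
$$f(x):=\max\{f_i(x)\mid i\in I\},\qquad I:=\{1,\dots,p\},\tag{1}$$
with strictly differentiable *pieces* $f_i$. His condition involves the gradients at $\bar x$ together with the pieces active at neighbouring points of $S$. It therefore ties together the pieces used on different parts of $S$, and suggests the following question: when $S$ is prescribed, how small can $p$ be? We study this question for polytopes.

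**Definition 2.** Let $S\subset\mathbb R^n$ be a convex polytope of dimension $d\ge1$. The function (1) is *$m$-sharp on $S$* if it vanishes on $S$ and every point of $S$ is a weak sharp local minimizer of order $m$ for it. We write $p_m(S)$ for the least possible $p$ with polynomial pieces, and $p_m^\omega(S)$ for the least possible $p$ with pieces real analytic on $\mathbb R^n$.

Clearly $p_m^\omega(S)\le p_m(S)$.

The closest earlier work concerns descriptions of sets by few polynomial inequalities. By the theorem of Bröcker and Scheiderer (see [5]), $d(d+1)/2$ inequalities suffice for any basic closed semialgebraic set in $\mathbb R^d$. Constructions for polytopes were given in [10] and [6]. Averkov and Henk [3] reached the optimal number $d$ for simple polytopes, and Averkov and Bröcker [2] for all polytopes. These results impose no growth condition. Łojasiewicz's inequality supplies some order of growth, which can be estimated from the degrees (see [4]), but we know of no earlier result relating this order to the number of polynomials needed.

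The paper is organized as follows. Section 2 recalls the theorem of [15] and applies it to the faces of a polytope. Section 3 gives exact formulas for $m=1$ and arbitrary polytopes (Theorems 6 and 10). It also shows that, for $d\ge4$, no number of polynomials suffices for all simple $d$-polytopes. Section 4 treats $m>1$ and full-dimensional polytopes. Its main result, Theorem 16, determines the worst case for simple polytopes within absolute constant factors. Section 5 translates these results into statements on constraint systems.

We use the following notation; for facts about polytopes see [17]. The polytope $S$ has $M$ facets, and $\mathcal F(s)$ is the set of facets containing $s\in S$. We put $\Delta:=\max_{s\in S}|\mathcal F(s)|$. This maximum is attained at a vertex, and $S$ is *simple* if $\Delta=d$. Let $L$ be the linear space parallel to $S$. For a facet $F$, let $\nu_F\in L$ be its outer unit normal, and put $\ell_F(x):=\langle\nu_F,s-x\rangle$, where $s\in F$. We fix affine functions $\lambda_1,\dots,\lambda_{n-d}$ whose common zero set is the affine hull of $S$, and put $\lambda_0:=-\sum_{j\ge1}\lambda_j$. Thus $\lambda_0=0$ if $d=n$. By Hoffman's theorem [11], there is $H>0$ such that
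$$\operatorname{dist}(x,S)\le H\varphi(x)\ \text{ for all }x,\qquad \varphi(x):=\max_{j,F}\{\lambda_j(x),-\ell_F(x)\}.\tag{2}$$

## 2 Review of the gradient condition

Let $I(x):=\{i\in I\mid f_i(x)=f(x)\}$, and let $N(S,\bar x)$ be the normal cone to $S$ at $\bar x$. Recall that a function is strictly differentiable at every point of $\mathbb R^n$ exactly when it is of class $C^1$. For polytopes, [15, Theorem 11] reads as follows.

**Theorem 3** [15]. *Let the function* (1) *have $C^1$ pieces and be constant on $S$, and let $\bar x\in S$. The following conditions are equivalent:*

(a) *$\bar x$ is a weak sharp local minimizer of order one for $f$;*

(b) *each unit vector $y\in N(S,\bar x)$ admits $\delta>0$ with this property: if $x\notin S$, $\|x-\bar x\|\le\delta$, and the point $s\in S$ nearest to $x$ satisfies $\big\|\frac{x-s}{\|x-s\|}-y\big\|\le\delta$, then $\langle\nabla f_i(\bar x),y\rangle>0$ for some $i\in I(s)$.*

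Example 13 of [15] shows that (b) is strictly stronger than the pointwise condition
$$\max_{i\in I(\bar x)}\langle\nabla f_i(\bar x),y\rangle>0\quad\text{for all }y\in N(S,\bar x)\setminus\{0\}.\tag{3}$$
Example 17 below measures this difference by the number of pieces.

**Lemma 4.** *Let the function* (1) *have $C^1$ pieces and be $1$-sharp on $S$. Let $E$ be either $S$ or a facet of $S$, and let points $s_k$ of the relative interior of $E$ converge to $\bar x$. Denote by $I^*$ the set of indices belonging to $I(s_k)$ for infinitely many $k$.*

(a) *If $E=S$, then $|I^*|\ge n-d+1$, and $\nabla f_i(\bar x)\in L^\perp$ for all $i\in I^*$.*

(b) *If $E$ is a facet, then for some $i\in I^*$ the orthogonal projection of $\nabla f_i(\bar x)$ onto $L$ is a positive multiple of $\nu_E$.*

**Proof.** If $i\in I(s_k)$, then $s_k$ maximizes $f_i$ on $E$, so $\nabla f_i(s_k)\perp E-E$. Hence $\nabla f_i(\bar x)\perp E-E$ for all $i\in I^*$.

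Let $y$ be any unit vector of $L^\perp$ in case (a), and let $y:=\nu_E$ in case (b). Then $y\in N(S,\bar x)$, and $s_k$ is the point of $S$ nearest to $s_k+y/k$. Since $I$ is finite, Theorem 3 gives $i\in I^*$ with $\langle\nabla f_i(\bar x),y\rangle>0$. This proves (b).

In case (a), it follows that the gradients indexed by $I^*$ positively span $L^\perp$. For $n>d$ this requires at least $n-d+1$ vectors. For $n=d$ it is enough that $I^*\ne\emptyset$. ∎

## 3 Minima of order one

**Definition 5.** An assignment of sets $B_F\subset\{1,\dots,q\}$ to the facets of $S$ is a *cover-free labelling* if
$$B_F\not\subset\bigcup_{G\in\mathcal F(v)\setminus\{F\}}B_G\quad\text{for every vertex $v$ and every }F\in\mathcal F(v).\tag{4}$$
The least possible $q$ is denoted by $\kappa(S)$.

This is a local version of the superimposed codes of Kautz and Singleton [14], also called cover-free families [9]. A related version for hypergraphs appears in [12]. Condition (4) then holds at all points of $S$, because each $\mathcal F(s)$ is contained in some $\mathcal F(v)$.

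**Theorem 6.** *For every polytope $S\subset\mathbb R^n$ of dimension $d\ge1$,*
$$p_1(S)=p_1^\omega(S)=n-d+1+\kappa(S).$$

**Proof.** Take a cover-free labelling with $q=\kappa(S)$, and define
$$g_c:=-\prod_{F:\ c\in B_F}\ell_F\quad(1\le c\le q),\qquad f:=\max\{\lambda_0,\dots,\lambda_{n-d},g_1,\dots,g_q\}.$$
Then $f\ge0$ everywhere and $f=0$ on $S$. Let $s\in S$ and $F\in\mathcal F(s)$. By (4), some $g_c$ is the product of $-\ell_F$ and a polynomial positive at $s$. The functions $-\ell_G$ with $G\notin\mathcal F(s)$ are negative near $s$. Therefore $f\ge\gamma\varphi$ near $s$ for some $\gamma>0$, and (2) gives $p_1(S)\le n-d+1+\kappa(S)$.

Now let (1) have analytic pieces and be $1$-sharp on $S$. Call a relative interior point of a face $E$ *generic* if every piece vanishing at that point vanishes on all of $E$. By analyticity, generic points are dense in $E$. Put
$$I_0:=\{i\mid f_i=0\text{ on }S\},\qquad B_F:=\{i\in I\setminus I_0\mid f_i=0\text{ on }F\}.$$
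Lemma 4(a), applied to generic points of $S$, gives $|I_0|\ge n-d+1$.

Let $v$ be a vertex and $F\in\mathcal F(v)$. Apply Lemma 4(b) to generic points of $F$ converging to $v$. We obtain $i\in I_0\cup B_F$ such that $\nabla f_i(v)$ projects onto a positive multiple of $\nu_F$. This projection is nonzero, so $i\notin I_0$. If $i\in B_G$ with $G\in\mathcal F(v)$, the projection is also a multiple of $\nu_G$, which forces $G=F$. Thus (4) holds, and $|I\setminus I_0|\ge\kappa(S)$. ∎

For $M>d\ge2$, let $S_{d,M}\subset\mathbb R^d$ be the polar of a cyclic $d$-polytope with $M$ vertices. It is simple, it has $M$ facets, and any $\lfloor d/2\rfloor$ of them have a common point.

**Corollary 7.** *Let $S$ be a simple $d$-polytope in $\mathbb R^d$, $d\ge2$, with $M$ facets.*

(a) *$p_1(S)\ge d+1$, with equality if and only if every two-dimensional face of $S$ has an even number of edges.*

(b) *$p_1(S)\le1+\lceil3d^2\ln M\rceil$.*

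(c) *If $d\ge4$, then $p_1(S_{d,M})\ge1+\log_2M$.*

**Proof.** (a) At a vertex, each of the $d$ labels has an element missing from the others. Hence $q\ge d$, and if $q=d$ the labels are distinct singletons. So $\kappa(S)=d$ exactly when the facets can be coloured with $d$ colours, intersecting facets receiving different colours. By Joswig's theorem [13], a simple $d$-polytope has such a colouring if and only if all its two-dimensional faces have an even number of edges.

(b) We use the usual random construction of cover-free families. Let $q:=\lceil3d^2\ln M\rceil$, and put each $c\le q$ into each $B_F$ independently with probability $1/d$. For a fixed pair $(v,F)$, a given $c$ witnesses (4) with probability $d^{-1}(1-1/d)^{d-1}>1/(3d)$. Hence (4) fails for this pair with probability less than $M^{-d}$. There are at most $d\binom Md\le M^d$ pairs, so some labelling is cover-free.

(c) Any two facets share a vertex, so all labels are different and $2^q\ge M$. ∎

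In dimension three, cover-free labellings are more general than colourings, but the bound four is no easier to prove for them. An equivalence of the same kind, for a different relaxation of facet colourings, was obtained in [8].

**Theorem 8.** *Each of the following statements implies the other by an elementary argument:*

(a) *$p_1(S)\le5$ for every simple $3$-polytope $S\subset\mathbb R^3$;*

(b) *every planar graph is four-colourable.*

*In particular,* (a) *is true by* [1].

**Proof.** By Theorem 6, (a) says that $\kappa(S)\le4$.

(b) $\Longrightarrow$ (a). The adjacency graph of the facets is planar, and facets sharing a vertex are adjacent. A four-colouring of this graph gives a cover-free labelling by singletons.

(a) $\Longrightarrow$ (b). By Steinitz's theorem, a planar graph $\Gamma$ is a subgraph of the graph of a simplicial $3$-polytope. Suppose that a vertex $u$ of $\Gamma$ has even degree in this polytope. Glue a flat pyramid with apex $z$ onto a triangle $uvw$, and then another flat pyramid onto $zvw$. All old edges survive, and $u$ is the only old vertex whose degree changes parity. After repeating this, we may assume that all vertices of $\Gamma$ have odd degree in the polytope. Let $S$ be its polar, and take a cover-free labelling of $S$ with $q=4$.

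Suppose that $|B_F|\ge2$, say $\{1,2\}\subset B_F$. Two consecutive neighbours $G,G'$ of $F$ meet $F$ at a vertex. By (4), the sets $B_G\cap\{3,4\}$ and $B_{G'}\cap\{3,4\}$ are $\{3\}$ and $\{4\}$ in some order. These sets alternate around $F$, so $F$ has an even number of edges.

Consequently, the facets corresponding to vertices of $\Gamma$ have singleton labels. Adjacent facets have different labels, so $\Gamma$ is four-coloured. ∎

The number $\kappa(S)$ arises because an analytic piece vanishing on an open part of a facet vanishes on the whole facet. Smooth pieces can share a facet, as the next lemma allows.

**Lemma 9.** *There are compact sets $C_{F,c}\subset F$, $1\le c\le\Delta$, such that $\bigcup_cC_{F,c}=F$ for each facet $F$, and $C_{F,c}\cap C_{G,c}=\emptyset$ whenever $F\neq G$.*

**Proof.** If $s$ is in the relative interior of a face $E$, then
$$|\mathcal F(s)|+\dim E\le\Delta.\tag{5}$$
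Indeed, each step of a maximal chain of faces descending from $E$ to a vertex adds at least one containing facet.

List the facets as $F_1,\dots,F_M$. For a Lipschitz map $u_j:S\to\mathbb R^\Delta$, let $A_j(s)$ be the set of indices of the largest coordinates of $u_j(s)$. The sets $C_{j,c}:=\{s\in F_j\mid c\in A_j(s)\}$ are compact and cover $F_j$. We construct the maps $u_j$ successively so that the disjointness condition holds.

Suppose that $u_1,\dots,u_{j-1}$ have been found. By compactness, disjointness survives the addition of small constant vectors $\xi_i$ to the $u_i$. We claim that, for almost all choices of the $\xi_i$, the perturbed maps satisfy
$$\sum_{i<j}(|A_i(s)|-1)\le\dim E\quad\text{for all faces $E$ and all }s\in E.\tag{6}$$
To see this, fix $E$ and nonempty sets $A_i$ with $e:=\sum_{i<j}(|A_i|-1)>\dim E$. If these sets occur at some $s\in E$, then $e$ linearly independent differences of coordinates of the $\xi_i$ form a point of a fixed Lipschitz image of $E$ in $\mathbb R^e$. That image has measure zero. There are finitely many choices of $E$ and the $A_i$, so the claim follows.

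Make such a perturbation, and put $D_c:=\bigcup_{i<j}C_{i,c}$. By (5) and (6), each $s\in F_j$ belongs to at most $\Delta-1$ of the sets $D_c$. Let the $c$th coordinate of $u_j$ be $\operatorname{dist}(\cdot,D_c)$, or $1$ if $D_c$ is empty. The largest coordinate is positive on $F_j$, so $C_{j,c}\cap D_c=\emptyset$. ∎

**Theorem 10.** *The least number of $C^1$ pieces of a function that is $1$-sharp on $S$ equals $n-d+1+\Delta$. It is attained with $C^\infty$ pieces.*

**Proof.** Let $v$ be a vertex with $|\mathcal F(v)|=\Delta$. Lemma 4(a) gives $n-d+1$ pieces whose gradients at $v$ lie in $L^\perp$. Lemma 4(b) gives $\Delta$ further pieces, whose gradients have nonzero and pairwise different projections onto $L$.

Conversely, choose $C^\infty$ functions $\psi_{F,c}\ge0$, equal to $1$ near $C_{F,c}$, whose supports are disjoint for each fixed $c$. Let $f$ be the maximum of the $\lambda_j$ and the functions $g_c:=-\sum_F\psi_{F,c}\ell_F$. Then $f=0$ on $S$. Near $s\in S$, each $-\ell_F$ with $F\in\mathcal F(s)$ coincides with some $g_c$. Hence $f\ge\varphi$ near $s$, and (2) applies. ∎

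**Example 11.** For order one, a triangle in $\mathbb R^2$ needs three smooth pieces but four polynomial ones. The polytope $S_{4,M}$ needs five smooth pieces for every $M$, but at least $1+\log_2M$ polynomial ones.

## 4 Minima of higher order

From now on $n=d$. We first show that, for $m>1$, the number $p_m(S)$ is bounded in terms of $\Delta$ alone. Part (a) below is a quantitative form of the argument with elementary symmetric polynomials in [3] and [2, Lemma 3.1].

**Theorem 12.** (a) *If $m\ge\Delta$, then $p_m(S)\le\Delta+1$.*

(b) *If $b$ is a positive integer with $2b-1<m$, and $h:=\lceil\Delta/b\rceil$, then*
$$p_m(S)\le1+(2b-1)\binom{h+1}2.$$
*In particular, $p_m(S)\le1+\Delta(\Delta+1)/2$ for every $m>1$.*

**Proof.** Write the functions $\ell_F$ as $\ell_1,\dots,\ell_M$, and rescale them so that $|\ell_j|\le1$ near $S$. By compactness, there are a neighbourhood $U$ of $S$ and $\rho>0$ such that, at each $x\in U$, all $|\ell_j(x)|\le1$ and at most $\Delta$ of these numbers are $\le\rho$. For $x\in U\setminus S$, put
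$$t:=\max_j(-\ell_j(x))=-\ell_{j_0}(x)\in(0,1].$$
One piece will be the zero function. By (2), it suffices to find polynomials, nonpositive on $S$, whose maximum at $x$ is at least a fixed positive multiple of $t^m$ for all small $t$.

(a) Write $\prod_j(\tau+\ell_j)=\sum_{a=0}^M\sigma_a\tau^a$. All the polynomials $\sigma_a$ are nonnegative on $S$. Those with $a\ge\Delta$ are positive on $S$, and so are bounded below by some $\gamma>0$ near $S$. The product vanishes at $\tau=t$, whence
$$\sum_{a<\Delta}(-\sigma_a(x))\,t^a\ge\gamma t^\Delta\ge\gamma t^m.$$
Thus $-\sigma_0,\dots,-\sigma_{\Delta-1}$ have the required properties.

(b) Put $k_u:=\min\{ub,\Delta\}$ for $1\le u\le h$. Starting from $\theta_1:=1$, choose successively even integers $\mu_u$ and numbers $\theta_{u+1}\in(0,\theta_u)$ such that
$$\mu_u\theta_u\ge m+1,\qquad 2b-1+M\mu_u\theta_{u+1}\le m.\tag{7}$$
For $J\subset\{1,\dots,M\}$, the *rank* of $j\in J$ is its position when $J$ is listed in increasing order. Let $J[w]$ consist of the elements of $J$ whose ranks lie between $(w-1)b+1$ and $(w+1)b-1$ inclusive. For $1\le w\le u\le h$, define
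$$\Phi_{u,w}(x,\tau):=\sum_{|J|=k_u}\ \prod_{j\in J[w]}(\tau+\ell_j(x))\prod_{j\notin J}\ell_j(x)^{\mu_u}.\tag{8}$$
All sets $J[w]$ in this sum have the same size $e\le2b-1$. We can therefore write
$$\Phi_{u,w}=\Lambda_u\tau^e-\sum_{a<e}g_{u,w,a}\,\tau^a,\qquad\Lambda_u:=\sum_{|J|=k_u}\prod_{j\notin J}\ell_j^{\mu_u}.\tag{9}$$
The polynomials $g_{u,w,a}$ are nonpositive on $S$, and there are at most $(2b-1)\binom{h+1}2$ of them.

Fix $x\in U\setminus S$ with $t^{\theta_{h+1}}\le\rho$, and put $K_u:=\{j\mid|\ell_j(x)|\le t^{\theta_u}\}$. Then
$$j_0\in K_1\subset\dots\subset K_{h+1},\qquad|K_{h+1}|\le\Delta=k_h.$$
Let $u$ be the least index with $|K_{u+1}|\le k_u$. By minimality, or by $j_0\in K_1$ if $u=1$,
$$(u-1)b<|K_u|\le k_u.\tag{10}$$
Let $a_0$ be the rank of $j_0$ in $K_u$, and put $w:=\lceil a_0/b\rceil\le u$. We estimate (8) at $\tau=t$.

If $J\supset K_u$, then $|J\setminus K_u|\le b-1$ by (10). So the rank of $j_0$ in $J$ lies between $a_0$ and $a_0+b-1$. This means that $j_0\in J[w]$, and the term corresponding to $J$ vanishes. Every other term contains a factor $\ell_j(x)^{\mu_u}$ with $j\in K_u$, and this factor is at most $t^{m+1}$ by (7). Hence
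$$\Phi_{u,w}(x,t)\le Ct^{m+1},\qquad C:=2^{M+2b}.$$

On the other hand, all terms of $\Lambda_u$ are nonnegative, and some set $J$ of size $k_u$ contains $K_{u+1}$. Keeping only its term and using (7), we get
$$\Lambda_u(x)t^e\ge t^{M\mu_u\theta_{u+1}+2b-1}\ge t^m.$$
For $t\le1/(2C)$, formula (9) now gives $\sum_{a<e}g_{u,w,a}(x)t^a\ge t^m/2$. Thus $g_{u,w,a}(x)\ge t^m/(4b)$ for some $a$. ∎

We turn to lower bounds. For an analytic function $g$, let $\operatorname{ord}_sg$ be the lowest degree occurring in its Taylor series at $s$, with $\operatorname{ord}_s0:=\infty$. For a face $E$, put $\operatorname{ord}_Eg:=\min_{s\in E}\operatorname{ord}_sg$.

It is known that a face of codimension $k$ must lie in the zero sets of at least $k$ polynomials of any description of $S$ (see [10, Proposition 2.1] and [2, Proposition 4.4]). Part (b) of the next lemma adds a bound on their orders. Its proof adapts the classical sign-change argument with fans from real algebraic geometry.

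**Lemma 13.** *Let the function* (1) *have analytic pieces and be $m$-sharp on $S$. Then one piece is identically zero, and the following statements hold.*

(a) *$p\ge1+\Delta/m$.*

(b) *If $S$ is simple and $E$ is a face of codimension $k\ge1$, then at least $k$ indices $i$ satisfy $1\le\operatorname{ord}_Ef_i\le m$. In particular, $p\ge d+1$.*

**Proof.** A piece active at a generic interior point of $S$ is identically zero.

For $s\in S$, let $A:=\{i\mid1\le\operatorname{ord}_sf_i\le m\}$. For $i\in A$, let $Q_i$ be the homogeneous part of lowest degree of $y\mapsto f_i(s+y)$. Since $f_i\le0$ on $S$, we have $Q_i\le0$ on the tangent cone
$$T:=\{y\mid\langle\nu_F,y\rangle\le0\text{ for all }F\in\mathcal F(s)\}.$$
We claim that
$$Q_i(y)<0\text{ for all }i\in A\quad\Longrightarrow\quad y\in T.\tag{11}$$
Indeed, for such $y$ and small $t>0$, the value $f_i(s+ty)$ is negative if $\operatorname{ord}_sf_i\le m$, and is $o(t^m)$ otherwise. If $y\notin T$, then $\operatorname{dist}(s+ty,S)$ is at least a positive multiple of $t$. This contradicts $m$-sharpness.

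(a) Take a vertex $s$ with $|\mathcal F(s)|=\Delta$, and let $F\in\mathcal F(s)$. If no $Q_i$ vanishes identically on $\nu_F^\perp$, then all $Q_i$ are negative at some point $y$ of the facet $T\cap\nu_F^\perp$ of $T$. A small displacement of $y$ along $\nu_F$ then contradicts (11). Hence $\prod_{i\in A}Q_i$ is divisible by $\Delta$ pairwise nonproportional linear forms. Comparing degrees gives $\Delta\le m|A|\le m(p-1)$.

(b) Take a generic point $s\in E$. Then $1\le\operatorname{ord}_Ef_i\le m$ for every $i\in A$, so it suffices to prove $|A|\ge k$. Choose linear coordinates in which $T=\{y\mid y_1,\dots,y_k\ge0\}$.

Fix an integer $D>m$, and let $z\in T$ have coordinates $z_j:=\tau^{D^j}$, where $\tau>0$. Distinct monomials of degree at most $m$ become distinct powers of $\tau$ at $z$. Thus, for small $\tau$, each $Q_i$ has a term $c_iy^{\alpha(i)}$ whose absolute value at $z$ exceeds the sum of the absolute values of its other terms. Since $Q_i(z)\le0$, we have $c_i<0$.

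If $|A|<k$, the system
$$\sum_{j=1}^k\alpha_j(i)\,\xi_j\equiv0\pmod2,\qquad i\in A,$$
has a nonzero solution $\xi\in\{0,1\}^k$. Change the sign of $z_j$ whenever $\xi_j=1$. The resulting point lies outside $T$, while the dominant terms keep their values. So all $Q_i$ remain negative, contrary to (11). ∎

For a set $J$ of facets, write $E_J$ for their intersection.

**Lemma 14.** *Let $S$ be simple, and let $J$ be a set of $k\ge2$ facets with $E_J\ne\emptyset$. Let $g$ be analytic, and let $a\ge1$ be an integer. If $\operatorname{ord}_{E_{J\setminus\{F\}}}g\ge a$ for all $F\in J$, then $\operatorname{ord}_{E_J}g\ge a+1$.*

**Proof.** Use affine coordinates centred at $s\in E_J$, of which $y_1,\dots,y_k$ are the functions $\ell_F$, $F\in J$. The derivatives of $g$ of order less than $a$ vanish on the affine hull of each $E_{J\setminus\{F\}}$. Therefore every monomial $y^\alpha$ in the Taylor series of $g$ satisfies
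$$\alpha_1+\dots+\alpha_k-\alpha_j\ge a\quad\text{for all }j\le k.$$
Some $j\le k$ has $\alpha_j\ge1$, and this choice gives $|\alpha|\ge a+1$. ∎

**Theorem 15.** *Let $d\ge2$ and $l:=\lfloor d/2\rfloor$. If $M$ is sufficiently large in terms of $d$, then, for all $m\ge1$,*
$$p_m^\omega(S_{d,M})\ge1+\frac1{\lfloor m\rfloor}\binom{l+1}2\ge1+\frac{d^2-1}{8m}.$$

**Proof.** Put $r:=\lfloor m\rfloor$. Suppose that (1) has analytic pieces, is $m$-sharp on $S_{d,M}$, and satisfies $r(p-1)<\binom{l+1}2$. Since $p\ge2$ by Lemma 13, both $r$ and $p$ are at most $d^2$.

Every set $J$ of $k$ facets, $1\le k\le l$, defines a face $E_J$ of codimension $k$. Colour $J$ by the vector
$$\big(\min\{\operatorname{ord}_{E_J}f_i,\ r+1\}\big)_{i\in I}.$$
The number of colours is bounded in terms of $d$. Apply Ramsey's theorem successively for $k=1,\dots,l$. If $M$ is large in terms of $d$, we obtain $l$ facets among which the colour of a subset depends only on its size $k$. Denote this colour by $(\omega_i(k))_{i\in I}$.

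Each $\omega_i$ is nondecreasing, since the faces shrink as $J$ grows. By Lemma 14, if $k<l$ and $1\le\omega_i(k)\le r$, then $\omega_i(k+1)>\omega_i(k)$. Thus, for fixed $i$, at most $r$ values of $k$ satisfy $1\le\omega_i(k)\le r$. For the zero piece there are no such values.

By Lemma 13(b), however, for each $k$ at least $k$ indices $i$ satisfy $1\le\omega_i(k)\le r$. Counting the pairs $(i,k)$ gives
$$1+2+\dots+l\le r(p-1),$$
a contradiction. ∎

**Theorem 16.** *For $d\ge2$, let $\pi(d,m)$ be the supremum of $p_m(S)$ over all simple $d$-polytopes $S\subset\mathbb R^d$. Then, for every $m>1$,*
$$\max\Big\{d+1,\ \frac{d^2}{8m}\Big\}\le\pi(d,m)\le1+4d+\frac{3d^2}m.$$
*Moreover, $\pi(d,m)=d+1$ for $m\ge d$, whereas $\pi(d,1)=\infty$ for $d\ge4$. The same statements hold for analytic pieces.*

**Proof.** The lower bounds follow from Lemma 13(b), Theorem 15, Theorem 6 and Corollary 7(c). For $m\ge d$, use Theorem 12(a). For $1<m<d$, take $b:=\lceil(m-1)/2\rceil$. Then $2b-1<m\le3b$ and $2b\le d$, so
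$$(2b-1)\binom{h+1}2\le b\Big(\frac db+1\Big)\Big(\frac db+2\Big)\le\frac{3d^2}m+4d.$$
Theorem 12(b) completes the proof. ∎

We have not determined $\pi(d,m)$ exactly for $1<m<d$. For $1<m<2$, Theorems 12 and 15 place $\pi(d,m)-1$ between $(d^2-1)/8$ and $d(d+1)/2$.

**Example 17.** Let $S:=S_{d,M}$ with $d\ge4$, and let $f$ be the function of Theorem 12(b) with $b=1$ and $m=3/2$. For $\bar x\in S$, a unit vector $y\in N(S,\bar x)$ and small $t>0$, we have $f(\bar x+ty)\ge\beta t^{3/2}$. If (3) failed for $y$, this value would be bounded above by a multiple of $t^2$.

So at most $1+d(d+1)/2$ polynomials suffice to satisfy the pointwise condition (3) at every point of $S$. To satisfy condition (b) of Theorem 3 at every point, at least $1+\log_2M$ polynomials are necessary.

## 5 Polynomial constraints

We now consider descriptions of a $d$-polytope $S\subset\mathbb R^d$ of the form
$$S=\{x\mid g_1(x)\le0,\dots,g_q(x)\le0\},\tag{12}$$
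where the $g_c$ are polynomials. Such a description has an *error bound of order $m$* if, for some $\beta>0$,
$$\max\{0,g_1(x),\dots,g_q(x)\}\ge\beta\operatorname{dist}^m(x,S)\quad\text{for all }x\in\mathbb R^d.\tag{13}$$
Let $q_m(S)$ be the least $q$ for which (12) and (13) can hold. The next proposition shows that passing from local to global growth costs at most one polynomial.

**Proposition 18.** *$p_m(S)-1\le q_m(S)\le p_m(S)$ for every $m\ge1$.*

**Proof.** The left side of (13) is $m$-sharp on $S$, which gives the first inequality.

For the second, take an $m$-sharp function with $p_m(S)$ polynomial pieces. Normalize the $\ell_j$ as in Theorem 12, and put $t:=\max_j(-\ell_j(x))$. By compactness and (2), the growth estimate holds with one constant whenever $t\le t_0$, for some $t_0>0$. Replace the zero piece, which exists by Lemma 13, with
$$g:=\sum_{j=1}^M(1-\ell_j)^{2k}-M,$$
where the integer $k$ satisfies $(1+t_0)^{2k-m}\ge M+1$. Then $g\le0$ on $S$, and for $t\ge t_0$,
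$$g(x)\ge(M+1)(1+t)^m-M\ge t^m.$$
Together with (2), this gives (13), and hence (12). ∎

Combining Proposition 18 with Theorem 12(a), Theorem 15 and Corollary 7(c), we obtain the following complement to [3] and [2].

**Corollary 19.** *Let $d\ge2$.*

(a) *Every simple $d$-polytope in $\mathbb R^d$ has a description by $d+1$ polynomial inequalities with an error bound of order $d$.*

(b) *If $M$ is large in terms of $d$, every description of $S_{d,M}$ by $q$ polynomial inequalities with an error bound of order $m$ satisfies $qm\ge(d^2-1)/8$.*

(c) *If $d\ge4$, every polynomial description of $S_{d,M}$ with an error bound of order one has at least $\log_2M$ inequalities.*

In particular, $d+1$ inequalities cannot guarantee an order below $(d-1)/8$ for all simple $d$-polytopes, so the order in (a) is optimal up to a constant factor.
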